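\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\boldsymbol{1}_p\otimes}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Common stochastic trends in Gaussian and Student's \textit{t} mixture vector autoregressions with regime-specific cointegration}
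\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mixture vector autoregressions whose mixing weights are ratios of stationary densities require every regime to be stable. We remove this requirement by using improper invariant densities instead. Each regime is a Gaussian or Student's $t$ cointegrated autoregression without a linear trend, with its own rank, cointegrating vectors, and loadings. No joint stability condition is imposed. The process has an explicit invariant measure, and it is recurrent if and only if the largest number $q$ of common trends in a regime is at most two. When the $q$-dimensional attractor spaces are distinct and contain the others, and the degrees of freedom exceed $q$, we prove a Granger--Johansen representation with regime-specific long-run multipliers. If, in addition, the regimes with $q$ trends are linked by changes of one cointegrating relation at a time, the scaled process converges to a Brownian motion on the union of their attractor spaces. This linkage is necessary and sufficient for all of these regimes to keep a positive share of a long sample. In the linked case, with known orders and any remaining regimes stationary, an explicit estimator of the cointegrating vectors is $T$-consistent and mixed normal, although the regimes are unobserved.
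\end{abstract}

\section{Introduction}
Regime-switching vector autoregressions (VARs) are often fitted to series that contain stochastic trends, and many of the questions put to them concern the long run. A shock may have a permanent effect in one regime only, or one equilibrium relation may give way to another. The Gaussian mixture VAR of \citet{KMS} and the Gaussian and Student's $t$ mixture VAR (G-StMVAR) of \citet{Vir} cannot describe such series in levels. They weight each regime by its stationary density at the last $p$ observations. This gives ergodicity and an explicit stationary distribution from the stability of the individual regimes alone, but every regime must have a stationary density. In the application of \citet{Vir}, three of the four variables are therefore detrended or differenced, and a permanent effect of monetary policy on output is excluded by assumption.

Most of the theory of nonlinear error correction assumes one cointegrating space for all regimes \citep{BR,Sai,Seo}. Threshold cointegrating regressions let the relation change, but take the integrated regressors as given \citep{GP}. \citet{CGT} study a bivariate first-order model with two regimes, one of them confined to a compact set. The closest work is that of \citet{DMW} and \citet{DM}. The former obtain regulated and kinked Brownian trends when one variable crosses a threshold. The latter extend the Granger--Johansen theorem to additively time-separable VARs whose loadings span a fixed space and which satisfy a joint spectral radius bound. In that theorem the rank is constant and the attractor is homeomorphic to a Euclidean space.

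This paper shows that the G-StMVAR construction does not need stationarity. A cointegrated VAR has an invariant density that is flat along its common trends, and ratios of such densities are valid mixing weights. The resulting model has any number of regimes, with unrelated cointegrating vectors, loadings, and short-run dynamics. Each regime needs only the usual root condition and the absence of a linear trend.

We prove three results. Let $q$ be the largest number of common trends in a regime. First, the process is recurrent exactly when $q\le2$. Second, suppose that the $q$-dimensional attractor spaces are distinct and contain the others, and that the degrees of freedom exceed $q$. Then the level of the process is, to first order, the sum of past shocks, each multiplied by the long-run multiplier of its regime. The limiting trend is a Brownian motion on a union of subspaces, which can pass between two of them only if they differ in a single cointegrating relation. Third, if such passages link all regimes with $q$ trends and any other regimes are stationary, then, for known orders, the cointegrating vectors can be estimated at rate $T$ with chi-square inference.

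Brownian motion on Euclidean complexes was studied by \citet{BK}. Invariance principles are known for particular walks on cubical complexes \citep{Nye} and for perturbed walks on finitely many rays \citep{PP}. Our chain is in general not reversible, it does not live on the limiting space, and it may have heavy-tailed conditional heteroskedasticity. What makes it tractable is that its Dirichlet form is exactly the sum of those of its linear regimes. We combine this identity with the method of \citet{Nash}, a forward and backward martingale decomposition in the spirit of \citet{LZ}, the sector condition \citep[see][]{KLO}, and convergence of forms on varying Hilbert spaces \citep[cf.][]{KS}.

Section~\ref{sec:lin} describes the linear regimes, and Section~\ref{sec:model} defines the mixture and classifies its recurrence. Section~\ref{sec:trends} contains the representation theorem, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:concl} concludes. Appendix~\ref{ap:ineq} develops the inequalities used in the proofs, which are in Appendix~\ref{ap:proofs}.

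As for notation, $t_k(0,\Sigma,\nu)$ is the $k$-dimensional $t$-distribution with \emph{covariance} matrix $\Sigma$ and $\nu\in(2,\infty]$ degrees of freedom, and $\nu=\infty$ means Gaussian. The vector of $p$ ones is $\boldsymbol 1_p$, $H^1$ is the first-order $L^2$ Sobolev space, and $\Rightarrow$ denotes weak convergence. Lebesgue measure on a zero-dimensional space is the unit mass.

\section{Linear Cointegrated Gaussian and Student's \textit{t} Vector Autoregressions}\label{sec:lin}
Consider the $d$-dimensional autoregression
\begin{equation}\label{eq:lin}
y_t=\phi_0+\sum_{i=1}^pA_iy_{t-i}+u_t,
\end{equation}
with state $x_t=(y_t,\dots,y_{t-p+1})$, companion matrix $\boldsymbol A$, and $\Pi=\sum_iA_i-I_d$. We say that it satisfies the \emph{Johansen condition} if the eigenvalues of $\boldsymbol A$ lie in the open unit disk, apart from a possible semisimple eigenvalue one, and $\phi_0=-\Pi\mu$ for some $\mu$. This is the usual condition for an at most $I(1)$ process without a linear trend \citep{Joh}. The \emph{attractor space} is $S=\ker\Pi$. Its dimension is the number of common trends, and its orthogonal complement is the cointegrating space. Stable autoregressions have $S=\{0\}$.

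Let the columns of $\beta$ be an orthonormal basis of $S^\perp$, and put $k=dp-\dim S$. The powers of $\boldsymbol A$ converge to a projection onto $\one S$. Define the trend $w_t=w(x_t)\in S$ and the transitory state $z_t=z(x_t)\in\R^k$ by
\[
\one w_t=\lim_{h\to\infty}\boldsymbol A^h(x_t-\one\mu),\qquad
z_t=(\beta'(y_t-\mu),\Delta y_t,\dots,\Delta y_{t-p+2}).
\]
The map $x\mapsto(w,z)$ is a volume-preserving affine bijection onto $S\times\R^k$. Adding $\one a$ to $x$, with $a\in S$, adds $a$ to $w$ and leaves $z$ unchanged. In these coordinates,
\begin{equation}\label{eq:coord}
w_t=w_{t-1}+Cu_t,\quad z_t=Fz_{t-1}+Gu_t,\quad y_t=w_t+e(z_t),\quad \Delta y_t=Hz_{t-1}+u_t .
\end{equation}
Here $e$ is affine, $F$ has the eigenvalues of $\boldsymbol A$ other than one, and $C$ is the long-run multiplier, which satisfies $C\Pi=0$.

Let $\Omega$ be positive definite, and put $\Sigma=\sum_{i\ge0}F^iG\Omega G'(F')^i$ and $\Xi=C\Omega C'$. Given $x_0$, the map from $(u_1,\dots,u_p)$ to $x_p$ is a bijection. Hence $\Sigma$ is positive definite, and $\Xi$ is positive definite on $S$. We specify the errors as in \citet{MPS} and \citet{Vir}, with $z_{t-1}$ in place of the lagged levels:
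\begin{equation}\label{eq:err}
u_t\mid x_{t-1}\sim t_d(0,\omega(z_{t-1})\Omega,\nu+k),\qquad
\omega(z)=\frac{\nu-2+z'\Sigma^{-1}z}{\nu-2+k},
\end{equation}
where $\omega=1$ if $\nu=\infty$.

Let $\gamma=t_k(0,\Sigma,\nu)$. If $z_{t-1}\sim\gamma$, then $(z_{t-1},u_t)\sim t_{k+d}(0,\mathrm{diag}(\Sigma,\Omega),\nu)$, and so $z_t\sim\gamma$. Lebesgue measure on $S$ is invariant under translations. Therefore the function
\begin{equation}\label{eq:g}
g(x)=t_k(z(x);0,\Sigma,\nu),
\end{equation}
the density of $\gamma$ evaluated at $z(x)$, is an invariant density of $x_t$. It is integrable only when $S=\{0\}$.

\section{The Cointegrated G-StMVAR Model}\label{sec:model}
Take $M$ autoregressions as in Section~\ref{sec:lin}, and mark the quantities of the $m$th one by the subscript $m$.

\begin{condition}\label{cond}
\
\begin{enumerate}[label=(\alph*)]
\item Every regime satisfies the Johansen condition and has $\Omega_m$ positive definite, $\nu_m\in(2,\infty]$, and a weight parameter $\alpha_m>0$.
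\item Given the past, the unobserved regime $m_t$ equals $m$ with probability $\alpha_m(x_{t-1})$, where
\[
\alpha_m(x)=\frac{\alpha_mg_m(x)}{\sum_{l=1}^M\alpha_lg_l(x)}.
\]
Given the past and $m_t$, the observation $y_t$ follows (\ref{eq:lin}) and (\ref{eq:err}) with the parameters of regime $m_t$.
\end{enumerate}
\end{condition}

A regime is thus likely when its equilibrium errors and the recent differences are typical for it. If every regime is stable, this is the G-StMVAR model. We write $s_{m,t}=1\{m_t=m\}$, $q_m=\dim S_m$, and $q=\max_mq_m$.

Let $P_m$ and $P$ be the transition kernels of $x_t$ in regime $m$ and in the mixture. Put $\pi_m(dx)=\alpha_mg_m(x)dx$ and $\pi=\sum_m\pi_m$. The definition of the weights gives
\begin{equation}\label{eq:add}
\pi(dx)P(x,dx')=\sum_{m=1}^M\pi_m(dx)P_m(x,dx').
\end{equation}

\begin{theorem}\label{thm:rec}
Under Condition~\ref{cond}, $\pi$ is an invariant measure of $x_t$. The chain is positive Harris recurrent if $q=0$ and null Harris recurrent if $q\in\{1,2\}$. If $q\ge3$, then $|x_t|\to\infty$ almost surely from every initial value.
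\end{theorem}

The case $q=0$ is due to \citet{Vir}. Switching between stable matrices can be explosive under other switching rules, which is why joint spectral radius bounds are common in the literature. Here only the number of unit roots matters. In particular, no stationary regime, however large its weight parameter, restores recurrence when another regime has three common trends.

\section{Common Trends}\label{sec:trends}
Call a regime \emph{leading} if $q_m=q$, and number the leading regimes $1,\dots,M_0$.

\begin{assumption}\label{as}
We have $q\ge1$, and $\nu_m>q$ for all $m$. The spaces $S_1,\dots,S_{M_0}$ are distinct, and each of the other attractor spaces is contained in one of them.
\end{assumption}

The condition on $\nu_m$ is automatic when $q\le2$. The containment is automatic when the nonstationary regimes have a common rank.

Two leading regimes are \emph{neighbours} if $\dim(S_m\cap S_l)=q-1$. Equivalently, their cointegrating spaces have bases that differ in just one vector. The connected components of this relation are called \emph{classes}. There is only one class if the leading regimes have one common trend each, or one cointegrating relation each.

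From now on, $S=S_1\cup\dots\cup S_{M_0}$. Let $\sigma$ be the measure on $S$ that equals $\alpha_m$ times Lebesgue measure on $S_m$, and let $\cH=L^2(\sigma)$. Let $\cD$ consist of the $f\in\cH$ whose restrictions $f_m$ belong to $H^1(S_m)$ and have equal traces on $S_m\cap S_l$ whenever $m$ and $l$ are neighbours. Then
\begin{equation}\label{eq:Q}
\cQ(f,h)=\frac12\sum_{m=1}^{M_0}\alpha_m\int_{S_m}\nabla f_m'\,\Xi_m\nabla h_m,\qquad f,h\in\cD,
\end{equation}
is a symmetric Dirichlet form. Denote its generator by $\cL$ and its semigroup by $\cT_s$. Inside $S_m$ it describes a Brownian motion with covariance matrix $\Xi_m$, and the traces specify how the motion passes to a neighbour.

\begin{theorem}\label{thm:rep}
Suppose that Condition~\ref{cond} and Assumption~\ref{as} hold, and let the initial value be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item The process has the representation
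\begin{equation}\label{eq:GJ}
\max_{t\le T}\Big|y_t-\sum_{i=1}^tC_{m_i}u_i\Big|=o_p(\sqrt T).
\end{equation}
\item For each class $\cC$ there is a continuous process $X^{\cC}$ on $\bigcup_{m\in\cC}S_m$, unique in law, that starts at zero, is self-similar with exponent $1/2$, has a density in $\cH$ at time one, and is Markov with semigroup $\cT$ at positive times.
\item The processes $X^T(s)=T^{-1/2}y_{\lfloor Ts\rfloor}$ are tight, and every limit law is a mixture of the laws of the $X^{\cC}$. If there is only one class, then $X^T\Rightarrow X^{\cC}$.
\item If $X^T\Rightarrow X$ along a subsequence, then, jointly with it,
\[
\frac1T\sum_{t=1}^Ts_{m,t}\Rightarrow\tau_m=\int_0^11\{X(s)\in S_m\}\,ds,\qquad m=1,\dots,M.
\]
For $X=X^{\cC}$, almost surely $\tau_m>0$ if $m\in\cC$ and $\tau_m=0$ otherwise.
\end{enumerate}
\end{theorem}

Part (i) says that the long-run multipliers computed regime by regime also describe the switching system. This is not obvious. A switch displaces the trend by an amount of order one, and a random walk crosses a hyperplane about $\sqrt T$ times, so one might expect a further term of order $\sqrt T$. For the present mixing weights there is none.

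By parts (iii) and (iv), all leading regimes keep a positive share of the sample if and only if they form one class. In this sense, long-run relations can be replaced only one at a time. For example, take $d=4$ and two regimes whose attractor planes meet only at the origin. Both regimes recur forever by Theorem~\ref{thm:rec}, yet the smaller of their two shares tends to zero in probability. If we add a third regime of the same rank that has one relation in common with each of them, all three shares have positive limits.

The parameters $\alpha_m$ are no longer long-run frequencies. When $q=1$, measuring distance along $S_m$ in units of $(\tr\Xi_m)^{1/2}$ turns (\ref{eq:Q}) into the form of Walsh's Brownian motion \citep{CF}. Its excursions choose the line $S_m$ with probability proportional to $\alpha_m(\tr\Xi_m)^{1/2}$. By \citet{BPY}, $(\tau_m)_{m\le M_0}$ is then distributed as $(\alpha_m^2\tr\Xi_m/Z_m^2)_{m\le M_0}$ divided by the sum of its entries, where the $Z_m$ are independent standard normal variables.

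\section{Estimation}\label{sec:est}
Suppose that $p$, $q$, and $M_0\ge2$ are known and that all other regimes are stationary. Their number need not be known. For each leading regime, partition $y=(y^{(1)},y^{(2)})$, with $y^{(2)}\in\R^q$, in such a way that $S_m=\{y:y^{(1)}+B_my^{(2)}=0\}$ for some matrix $B_m$. Then $\Pi_m=a_m[I_{d-q}:B_m]$, where $a_m$ is the loading matrix.

Measure the distance between subspaces by the operator norm of the difference of their orthogonal projections. Fix a maximal $T^{-1/2}$-separated set of $q$-dimensional subspaces, which we call the grid. The estimator has three steps.
\begin{enumerate}
\item Choose $\tilde S_1,\dots,\tilde S_{M_0}$ from the grid to minimize $\sum_{t\le T}\min_l\dist(y_{t-1},\tilde S_l)^2$.
\item Assign observation $t$ to regime $m$ if $\dist(y_{t-1},\tilde S_l)>c_T=\sqrt T/\log T$ for all $l\ne m$. Let $I_{m,t}$ be the indicator of this event.
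\item Using the observations assigned to regime $m$, regress $\Delta y_t$ on $1,y_{t-1},\Delta y_{t-1},\dots,\Delta y_{t-p+1}$ by least squares. Let $[\hat a_m:\hat\Pi_m^{(2)}]$ be the coefficient of $y_{t-1}$, and $\hat\Omega_m$ the residual covariance matrix. Put
\[
\hat\Upsilon_m=\hat a_m'\hat\Omega_m^{-1}\hat a_m,\qquad \hat B_m=\hat\Upsilon_m^{-1}\hat a_m'\hat\Omega_m^{-1}\hat\Pi_m^{(2)}.
\]
\end{enumerate}
The grid is Le Cam's discretization device. The last step is the two-step estimator for linear systems described in \citet[Section~7.2.2]{Lut}. Let $\hat\Gamma_m$ be $T^{-2}$ times the centred sum of squares and products of $y^{(2)}_{t-1}$ over the observations assigned to $m$.

\begin{theorem}\label{thm:est}
Suppose that Condition~\ref{cond} and Assumption~\ref{as} hold, that the $M_0\ge2$ leading regimes form one class, and that $q_m=0$ for $m>M_0$. Let $X$ be the limit in Theorem~\ref{thm:rep}. Then the following hold for every initial value.
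\begin{enumerate}[label=(\roman*)]
\item After relabelling, $\tilde S_m$ is within $O_p(T^{-1/2})$ of $S_m$. With probability tending to one, no observation is assigned to a wrong regime. The unassigned share is $o_p(1)$.
\item Let $\tilde X_m$ be $X^{(2)}$ minus its average over $\{s\le1:X(s)\in S_m\}$, and put
\[
\Gamma_m=\int_0^1\tilde X_m\tilde X_m'1\{X\in S_m\}\,ds,\qquad \Upsilon_m=a_m'\Omega_m^{-1}a_m .
\]
Then $\Gamma_m$ is almost surely positive definite. Jointly over $m\le M_0$, $(\hat\Gamma_m,\hat\Upsilon_m)\Rightarrow(\Gamma_m,\Upsilon_m)$ and
\[
T\,\mathrm{vec}(\hat B_m-B_m)\Rightarrow(\Gamma_m\otimes\Upsilon_m)^{-1/2}Z_m,
\]
where the $Z_m$ are standard normal vectors, independent of each other and of $X$.
\end{enumerate}
\end{theorem}

Consequently, Wald statistics for linear restrictions on $B_1,\dots,B_{M_0}$ have chi-square null limits at parameter values that satisfy the assumptions. This covers restrictions across regimes, such as the hypothesis that a given relation holds in two of them. It does not cover the hypothesis that two whole cointegrating spaces coincide, which violates Assumption~\ref{as}.

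\section{Conclusion}\label{sec:concl}
Mixing weights built from invariant densities allow the regimes of a VAR to have different long-run equilibria without any joint stability condition. We classified recurrence for the whole model. Under Assumption~\ref{as}, we obtained a Granger--Johansen representation and determined which regimes coexist in long samples. For one class, with the other regimes stationary, we obtained mixed normal inference on the cointegrating vectors.

The limit theory does not cover linear trends, coinciding leading attractor spaces, or lower-dimensional attractor spaces that lie in no leading one. When there are several classes, we have not determined the probabilities of the classes in Theorem~\ref{thm:rep}(iii), or shown that they converge. The asymptotic theory of the maximum likelihood estimator also remains open.

\appendix

\section{Inequalities for the Markov Chain}\label{ap:ineq}
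The letters $K$ and $c$ denote positive constants that may change from line to line. The inner product and norm of $L^2(\pi_m)$ carry the subscript $m$, and those of $L^2(\pi)$ carry none. The adjoint $P_m^*$ is the kernel of regime $m$ in reversed time. Put
\[
\cE_m(f)=\langle f,f-P_mf\rangle_m=\frac12\iint(f(x')-f(x))^2\,\pi_m(dx)P_m(x,dx').
\]
By (\ref{eq:add}), $\cE(f)=\langle f,f-Pf\rangle$ equals $\sum_m\cE_m(f)$. By Jensen's inequality,
\begin{equation}\label{eq:jen}
\|f-P_mf\|_m^2\le2\cE_m(f),\qquad\|f-P_m^*f\|_m^2\le2\cE_m(f).
\end{equation}

\subsection{A single regime}
\begin{lemma}\label{lem:poin}
For every $f\in L^2(\pi_m)$ there is an $h\in H^1(S_m)$ with
\begin{equation}\label{eq:poin}
\|f-h\circ w_m\|_m^2+\|\nabla h\|_{L^2(S_m)}^2\le K\cE_m(f).
\end{equation}
Moreover, for all $f,\tilde f\in L^2(\pi_m)$,
\begin{equation}\label{eq:sector}
|\langle\tilde f,f-P_mf\rangle_m|\le K\cE_m(f)^{1/2}\cE_m(\tilde f)^{1/2}.
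\end{equation}
\end{lemma}

\begin{proof}
We drop the subscript $m$ and write $f=f(w,z)$.

\emph{Gaussian regime.} Choose $j\ge p$ with $\|\Sigma^{-1/2}F^j\Sigma^{1/2}\|\le1/2$. In $j$ steps, $(w,z)$ moves to $(w+\xi,F^jz+\eta)$, where $(\xi,\eta)$ is a nondegenerate Gaussian vector. After a Fourier transform in $w$, the operator $P^j$ acts at frequency $\theta$ as $Q_\theta\varphi(z)=\E[e^{i\theta'\xi}\varphi(F^jz+\eta)]$ on $L^2(\gamma)$.

Conditioning on $\eta$ gives $\|Q_\theta\|\le e^{-c|\theta|^2}$, and the Cauchy--Schwarz inequality gives $\|Q_\theta-Q_0\|\le K(|\theta|\wedge1)$. The maximal correlation of two jointly Gaussian vectors is their largest canonical correlation, so $Q_0$ has norm at most $1/2$ on centred functions.

Writing a $j$-step increment as a sum of $j$ one-step increments shows that $\langle f,f-P^jf\rangle\le j^2\cE(f)$. By Plancherel's theorem and the analogue of (\ref{eq:jen}) for $P^j$,
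\[
\int\Big\{(|\theta|^2\wedge1)\|\hat f(\theta)\|^2+\|(I-Q_\theta)\hat f(\theta)\|^2\Big\}d\theta\le K\cE(f).
\]
Writing $\gamma\hat f$ for the $\gamma$-mean, we also have
\[
\|\hat f-\gamma\hat f\|\le2\|(I-Q_0)\hat f\|\le2\|(I-Q_\theta)\hat f\|+K(|\theta|\wedge1)\|\hat f\|.
\]
Thus $\hat h(\theta)=1\{|\theta|\le1\}\gamma\hat f(\theta)$ satisfies (\ref{eq:poin}).

\emph{Student's $t$ regime.} The measure $\pi(dx)P(x,dx')$ is a mixture over $v\in\R$ of the corresponding measures of the Gaussian regimes with error covariance $e^{2v}\Omega$. The mixing density is $\varpi(v)\propto\exp\{-\nu v-(\nu-2)e^{-2v}/2\}$. Let $\gamma_v$, $\|\cdot\|_v$, and $\varepsilon(v)^2$ be the law of $z$, the norm, and the value of $\cE(f)$ in these regimes. Then $\cE(f)=\int\varepsilon^2\varpi$.

Put $\bar f_v(w)=\int f(w,z)\gamma_v(dz)$. The Gaussian case gives $\|f-\bar f_v\circ w\|_v\le K\varepsilon(v)$, and rescaling $(w,z)$ shows that $K$ does not depend on $v$. If $|v-v'|\le2$, the mass of $\gamma_v\wedge\gamma_{v'}$ is bounded below, so $\|\bar f_v-\bar f_{v'}\|_{L^2(S)}\le K(\varepsilon(v)+\varepsilon(v'))$. Choose $v_0\in[0,1]$ with $\|f\|_{v_0}<\infty$ and $\varepsilon(v_0)^2\le K\cE(f)$. Moving from $v$ towards zero in unit steps gives
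\[
\|\bar f_v-\bar f_{v_0}\|_{L^2(S)}\le K\varepsilon(v_0)+K\sum_{0\le i\le|v|}\varepsilon(v-i\,\mathrm{sgn}\,v).
\]
The formula for $\varpi$ shows that $\varpi(v)\le Ke^{-i}\varpi(v-i\,\mathrm{sgn}\,v)$ for $i\le|v|$. By Minkowski's inequality, the right side of the display has norm at most $K\cE(f)^{1/2}$ in $L^2(\varpi)$. Hence the function $h$ given by the Gaussian case at $v_0$ satisfies (\ref{eq:poin}).

\emph{Sector inequality.} Split $f$ and $\tilde f$ into $h\circ w$ and $\tilde h\circ w$ plus remainders. We have $\cE(\tilde h\circ w)\le K\|\nabla\tilde h\|^2$, so (\ref{eq:jen}) and (\ref{eq:poin}) bound the terms that involve a remainder. The stationary law of $u$ is symmetric, so the remaining term is a constant times
\[
\E\int_S(h(w+Cu)-h(w))(\tilde h(w+Cu)-\tilde h(w))\,dw .
\]
Its absolute value is at most $K\|\nabla h\|\|\nabla\tilde h\|$.
\end{proof}

\subsection{The mixture}
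Assumption~\ref{as} is in force in this subsection. Fix $\kappa$ with $\max(2,q)<\kappa<\min_m\nu_m$.

For any initial value, $x_p$ has a density. Its law is therefore arbitrarily close in total variation to a law with a bounded, compactly supported density, and the same then holds for the laws of the paths. The assertions of Theorems~\ref{thm:rep} and~\ref{thm:est} survive such approximations, and $p$ additional initial observations affect none of the estimates. So we assume that $x_0$ has a bounded, compactly supported $\pi$-density $\rho_0$.

Let $\Prob_\pi$ be the shift-invariant, $\sigma$-finite law of the states and regimes when the initial measure is $\pi$. Let $N_s$ be an independent unit-rate Poisson process. The next lemma transfers estimates from $\Prob_\pi$ to the actual process.

\begin{lemma}\label{lem:transfer}
Let $\vartheta=1-2^{-i}$ with $i\ge1$. Let $Y\ge0$ be a function of the path and of the increments of $N$, and let $Y^{(s)}$ be the same function of the path after $N_s$ and the increments after $s$. Then
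\[
\E Y^{(s)}\le K_\vartheta\big\{(1+s)^{-q/2}\,\E_\pi Y^{1/\vartheta}\big\}^{\vartheta}.
\]
\end{lemma}

\begin{proof}
We first prove the Nash inequality
\begin{equation}\label{eq:nash}
\|f\|^2\le KR^2\cE(f)+KR^{-q}\|f\|_{L^1(\pi)}^2,\qquad R\ge1.
\end{equation}
For a leading regime, take $h$ from (\ref{eq:poin}) and let $\bar f$ be the $\gamma_m$-mean of $f$. Splitting the frequencies at $1/R$ gives $\|h\|\le R\|\nabla h\|+\|h-\bar f\|+KR^{-q/2}\|\bar f\|_{L^1}$, which bounds $\|f\|_m$ as required. For any other regime, choose a leading $l$ with $S_m\subset S_l$. On $\{|z_m|\le1\}$ the function $z_l$ is bounded, so $\pi_m\le K\pi_l$ there. Integrating $(h\circ w_m)^2$ over this set gives $\|h\|^2\le K\cE_m(f)+K\|f\|_l^2$, and (\ref{eq:nash}) follows.

The $\pi$-density of $x_{N_s}$ is $\rho_s=e^{s(P^*-I)}\rho_0$. Put $U_r(s)=\int\rho_s^r\,d\pi$. For $r\ge2$ and $a,b\ge0$, the inequality of arithmetic and geometric means gives $a^r+(r-1)b^r-rab^{r-1}\ge(a^{r/2}-b^{r/2})^2$. Take $a=\rho_s(x_0)$ and $b=\rho_s(x_1)$ and integrate against $\Prob_\pi$. This yields $U_r'\le-2\cE(\rho_s^{r/2})$.

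We claim that $U_r(s)\le K_r(1+s)^{-q(r-1)/2}$ for $r=1,2,4,\dots$. This is trivial for $r=1$. If it holds for $r/2$, then (\ref{eq:nash}) with $R^2=\delta s$ gives, for $s\ge1/\delta$,
\[
U_r'(s)\le-\frac{c}{\delta s}U_r(s)+K_\delta\,s^{-1-q(r-1)/2}.
\]
Choosing $\delta$ with $c/\delta>q(r-1)/2$ and integrating proves the claim for $r$. The path after $N_s$ has the law $\rho_s(x_0)\Prob_\pi$, so H\"older's inequality with $r=2^i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:max}
For $n\ge1$, $R\ge1$, and $0<\lambda\le R$,
\[
\Prob_\pi\Big(|y_0|\le R,\ \max_{t\le n}|y_t-y_0|>\lambda\Big)\le KR^qn^{\kappa/2}\lambda^{-\kappa}.
\]
\end{lemma}

\begin{proof}
By (\ref{eq:add}), the reversed chain under $\Prob_\pi$ selects $m_t=m$ with probability $\alpha_m(x_t)$ and then draws $x_{t-1}$ from $P_m^*(x_t,\cdot)$. Under this kernel, the mean of $z_m(x_{t-1})$ is $F_m^*z_m(x_t)$, where $F_m^*=\Sigma_mF_m'\Sigma_m^{-1}$. The matrix $(2I-F_m-F_m^*)\Sigma_m$ is the stationary covariance matrix of $\Delta z_t$ in regime $m$. It is nonsingular, because $F_m$ is stable and so no nonzero linear function of $z_t$ is constant in time. Put
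\begin{gather*}
D_m=H_m(2I-F_m-F_m^*)^{-1},\qquad b_t=D_{m_t}\big(z_{m_t}(x_{t-1})-z_{m_t}(x_t)\big),\\
\ell(x)=\sum_m\alpha_m(x)D_m(I-F_m^*)z_m(x).
\end{gather*}
Given the past, $\Delta y_t-b_t$ has mean $\ell(x_{t-1})$. Given $x_t$ and the future, $b_t$ has mean $-\ell(x_t)$. Hence
\[
\Delta y_t=\xi_t+\xi_t^*+\ell(x_{t-1})-\ell(x_t),
\]
where the $\xi_t=\Delta y_t-b_t-\ell(x_{t-1})$ are martingale differences and the $\xi_t^*=b_t+\ell(x_t)$ are martingale differences in reversed time.

Let $\chi_t=1\{|y_t|\le2R\}$. On the event in the lemma, $\chi_t=1$ before the first time at which $|y_t-y_0|>\lambda$. Therefore, on that event,
\[
\lambda<\max_{t\le n}\Big|\sum_{i\le t}\chi_{i-1}\xi_i\Big|+\max_{t\le n}\Big|\sum_{i\le t}\chi_i\xi_i^*\Big|+2\max_{t\le n}\chi_t|\ell(x_t)|+\max_{t\le n}\chi_{t-1}|\Delta y_t|.
\]
In regime $m$, both $\Delta y_t$ and $b_t$ are linear in $(z,u)$. Given $(z,u)$, the set of $w$ on which $\chi_{t-1}=1$ or $\chi_t=1$ has measure at most $KR^q$. With Jensen's inequality for $\ell$, it follows that each of $\chi_{t-1}\xi_t$, $\chi_t\xi_t^*$, $\chi_t\ell(x_t)$, and $\chi_{t-1}\Delta y_t$ has $\kappa$th moment at most $KR^q$ under $\Prob_\pi$.

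Apply the inequalities of Burkholder and Minkowski to the first sum given $x_0$, and to the second given $x_n$, and integrate against $\pi$. Bound the last two maxima by sums of $\kappa$th powers. The right side then has $\kappa$th moment at most $KR^qn^{\kappa/2}$, and Markov's inequality applies.
\end{proof}

Put $\zeta_t=|z_{m_t}(x_{t-1})|+|u_t|$. By (\ref{eq:coord}),
\begin{equation}\label{eq:near}
\dist(y_{t-1},S_{m_t})+|\Delta y_t|\le K(1+\zeta_t).
\end{equation}

\begin{lemma}\label{lem:tight}
\
\begin{enumerate}[label=(\roman*)]
\item For $T,R\ge1$, $\Prob(\max_{t\le N_T}|y_t|>R\sqrt T)\le KR^{-(\kappa-q)/2}$. The processes $X^T$ are tight, and their limits are continuous.
\item $\sum_{t\le T}\zeta_t^\kappa=O_p(T)$. In particular, $\max_{t\le T}\zeta_t=O_p(T^{1/\kappa})$.
\item For distinct leading regimes $m$ and $l$, any numbers $c_T$ and $K_0$, and any $\vartheta<1$,
\[
\sum_{t\le T}s_{m,t}\zeta_t1\big\{|\dist(w_m(x_{t-1}),S_l)-c_T|\le K_0(1+\zeta_t)\big\}=O_p(T^{1-\vartheta/2}).
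\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $T_j=4^{-j}T$ for $j\le J$, where $J$ is the first index with $T_J\le1$, and let $T_{J+1}=0$. Block $j$ consists of the steps between $N_{T_{j+1}}$ and $N_{T_j}$. Fix $\eta\in(1/2,1)$ with $(2\eta)^q<2$, and put $R_j=R\eta^j\sqrt T$. Then $R_j/\sqrt{T_j}=R(2\eta)^j$ for $j\le J$, and $R_{J+1}\ge R/4$. We may take $R$ so large that $\max(1,|y_0|)\le R/4$.

Consider the event that block $j$ starts with $|y|\le R_{j+1}$ and reaches $|y|>R_j$. By Lemma~\ref{lem:max} and Lemma~\ref{lem:transfer} with $\vartheta=1/2$, its probability is at most $K(R(2\eta)^j)^{-(\kappa-q)/2}$. Summing over $j$ gives the tail bound.

This bound controls the path up to $N_{\varepsilon T}$. Divide the next $T$ steps into stretches of length $\lceil\delta T\rceil$. By the same two lemmas, for large $T$ the probability that some stretch starts with $|y|\le R\sqrt T$ and moves by more than $\lambda\sqrt T$ is at most $K(\varepsilon^{-q/2}R^q\lambda^{-\kappa}\delta^{\kappa/2-1})^{1/2}$. This tends to zero with $\delta$, which proves tightness with continuous limits on $[0,1]$. Other horizons follow by rescaling.

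(ii) By the proof of (i), for large $R$ we have $|y|\le R_j$ throughout block $j$ for all $j$, outside an event of small probability. Take $\vartheta$ so close to one that $\kappa/\vartheta<\min_m\nu_m$. By Lemma~\ref{lem:transfer} and Minkowski's inequality, the sum of $\zeta_t^\kappa1\{|y_{t-1}|\le R_j\}$ over block $j$ has mean at most $KT_j(T_j^{-q/2}R_j^q)^\vartheta$. These bounds sum to at most $KR^qT$. Finally, $\Prob(N_{2T}\ge T)\to1$.

(iii) The function $\dist(\cdot,S_l)$ is a nonzero seminorm on $S_m$. Within a ball of radius $R_j$, the set where it lies in an interval of length $b$ therefore has measure at most $KbR_j^{q-1}$. For $\vartheta$ close to one, the argument for (ii) now bounds the mean over block $j$ by $KT_j(T_j^{-q/2}R_j^{q-1})^\vartheta$. Because $(2\eta)^q<2$, these bounds sum to at most $KR^qT^{1-\vartheta/2}$.
\end{proof}

Let $m$ be leading. Almost every $\xi\in S_m$ lies in no other attractor space. For such $\xi$ and any $l\ne m$, $|z_l(x)|\to\infty$ when $w_m(x)=\sqrt T\xi+O(1)$ and $z_m(x)=O(1)$. Thus
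\begin{equation}\label{eq:pure}
\alpha_m(x)\to1\quad\text{when}\quad w_m(x)=\sqrt T\xi+O(1),\ \ z_m(x)=O(1).
\end{equation}

\begin{lemma}\label{lem:avg}
Let $\varphi$ be continuous. Let $h(z,u)$ have mean zero under the stationary law of $(z_{t-1},u_t)$ in regime $m$, and suppose that $|h|\le K(1+|z|^2+|u|^2)$. Put $Y_t=s_{m,t}\varphi(y_{t-1}/\sqrt T)h(z_m(x_{t-1}),u_t)$. Then $T^{-1}\sum_{t\le Ts}Y_t=o_p(1)$ for each $s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tight}, we may take $\varphi$ compactly supported and $h$ bounded, and omit the terms up to $N_{\varepsilon T}$. Divide the rest into groups of $n$ terms. By Lemma~\ref{lem:transfer}, it suffices to show that $T^{-q/2}\E_\pi(n^{-1}\sum_{t\le n}Y_t)^2$ tends to zero as $T\to\infty$ and then $n\to\infty$.

If $q_m<q$, this quantity is $O(T^{(q_m-q)/2})$. If $m$ is leading, expand the square and substitute $w_m=\sqrt T\xi$ at the earlier time in each term. By (\ref{eq:pure}), the following $n$ steps all use regime $m$ with probability tending to one. By dominated convergence, the limit in $T$ is $\alpha_m\int_{S_m}\varphi^2$ times $\E(n^{-1}\sum_{t\le n}h(z_{t-1},u_t))^2$, computed for the stationary process of regime $m$ alone. That process is ergodic, since $z_t$ has a positive $p$-step density. So the limit vanishes as $n\to\infty$.
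\end{proof}

\section{Proofs}\label{ap:proofs}

\subsection{Proof of Theorem~\ref{thm:rec}}
Invariance follows by integrating (\ref{eq:add}) over $x$. The $p$-step density is positive and continuous, so the chain is Lebesgue irreducible and balls are small sets. Such a chain is either recurrent or transient, and in the transient case the expected number of visits to a small set is bounded in the initial value \citep[Theorems~8.3.4 and~8.3.5]{MT}. Hence, for any ball $B$, the chain is transient if and only if $V=\sum_t\langle1_B,P^t1_B\rangle$ is finite.

Let $f_\lambda=(\lambda+I-P)^{-1}1_B$. Then
\begin{equation}\label{eq:green}
\lambda\|f_\lambda\|^2+\cE(f_\lambda)=\langle1_B,f_\lambda\rangle\uparrow V\qquad\text{as }\lambda\downarrow0.
\end{equation}
Suppose that $q_m\ge3$ for some $m$. Since $\pi\le K\pi_m$ on $B$, (\ref{eq:poin}) and Sobolev's inequality on $S_m$ give $\langle1_B,f\rangle^2\le K\cE(f)$. By (\ref{eq:green}), $V\le K$. Thus every ball is visited only finitely often.

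Suppose that $q\le2$. Let $\psi_R(y)=(1-\log(1+|y|)/\log R)_+$, and regard it as a function of the first block of $x$. Integrating first over $w$ gives
\[
\cE_m(\psi_R)\le K\sup_{a\in\R^d}\int_{S_m}|\nabla\psi_R(w+a)|^2dw\le K/\log R .
\]
We have $\langle1_B,\psi_R\rangle=\lambda\langle f_\lambda,\psi_R\rangle+\langle f_\lambda-Pf_\lambda,\psi_R\rangle$. If $V$ were finite, letting $\lambda\downarrow0$ and using (\ref{eq:sector}) and (\ref{eq:green}) would give $\langle1_B,\psi_R\rangle\le K(V/\log R)^{1/2}$. The left side tends to $\pi(B)>0$, which is a contradiction. So the chain is recurrent.

A recurrent chain is Harris recurrent on an absorbing set whose complement is null \citep[Theorem~9.1.5]{MT}, and our chain enters that set in $p$ steps. Its invariant measure is unique up to scale \citep[Theorem~10.4.4]{MT}, and $\pi$ is finite exactly when $q=0$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:rep}}
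\textbf{Step 1: The restrictions of $C_c^\infty(\R^d)$ functions are dense in $\cD$.} By truncation, let $f\in\cD$ be bounded with compact support. Let $\mathcal Z$ be the union of those intersections of leading spaces that have dimension at most $q-2$. If $\mathcal Z$ is nonempty, multiply $f$ by a function of $\dist(\cdot,\mathcal Z)$ that is zero below $\varepsilon^2$, one above $\varepsilon$, and linear in the logarithm in between. On $S_m$, the distance to such an intersection $L$ is comparable to the distance to $L\cap S_m$, which has codimension at least two. So the gradient of the cutoff tends to zero in $L^2_{\mathrm{loc}}(S_m)$, and we may assume that $f$ vanishes near $\mathcal Z$.

By a partition of unity, we may also assume that $f$ is supported in a small ball, centred at a point of $S\setminus\mathcal Z$, that meets only the leading spaces through its centre. If there is one such space, we mollify. Otherwise any two of them meet in the same $(q-1)$-dimensional space $L$. Say that $S_1$ is one of them. Choose a smooth $\psi$, supported in the ball, that is close to $f_1$ in $H^1(S_1)$.

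For each other $S_m$ through the centre, transport $f_1-\psi$ to $S_m$ by an isometry that fixes $L$, and subtract the result from $f_m-\psi$. This changes $f_m-\psi$ only slightly in $H^1$ and makes its trace on $L$ zero. Hence $f_m-\psi$ is close to a function in $C_c^\infty(S_m\setminus L)$ supported in the ball. Such a function has a smooth extension that vanishes on the other leading spaces. Adding these extensions to $\psi$ approximates $f$.

\medskip\noindent
\textbf{Step 2: Convergence of the semigroups.} Let $\cH_T=L^2(T^{-q/2}\pi)$ and $\cL_T=T(P-I)$. Define $\iota_T:\cH\to\cH_T$ by
\[
\iota_Tf(x)=\sum_{m\le M_0}\alpha_m(x)f_m(w_m(x)/\sqrt T).
\]
This is a contraction by Jensen's inequality. Its adjoint is $(\iota_T^*b)_m(\xi)=\int b(\sqrt T\xi,z)\gamma_m(dz)$, where $b$ is written in the coordinates of regime $m$. For $\psi\in C_c(\R^d)$, with $y$ the first block of $x$, put
\[
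\psi_T(x)=\psi(y/\sqrt T),\qquad\psi_{T,m}(x)=\psi(w_m(x)/\sqrt T),\qquad\Psi_T(x)=\sum_{m=1}^M\alpha_m(x)\psi_{T,m}(x).
\]
By Jensen's inequality and dominated convergence, $\psi_T$, $\Psi_T$, and $\iota_T\psi$ differ by $o(1)$ in $\cH_T$.

Let $\cR_T=(I-\cL_T)^{-1}$ and $\cR=(I-\cL)^{-1}$. We claim that
\begin{equation}\label{eq:weak}
\sup_T\|b_T\|_{\cH_T}<\infty\ \text{ and }\ \iota_T^*b_T\rightharpoonup b\quad\text{imply}\quad\iota_T^*\cR_T^*b_T\rightharpoonup\cR b,
\end{equation}
where $\rightharpoonup$ is weak convergence in $\cH$. The function $f_T=\cR_T^*b_T$ satisfies
\begin{equation}\label{eq:res}
\langle f_T,\Psi\rangle_{\cH_T}+T^{1-q/2}\sum_{m=1}^M\langle f_T,\Psi-P_m\Psi\rangle_m=\langle b_T,\Psi\rangle_{\cH_T}\qquad\text{for all }\Psi .
\end{equation}
Taking $\Psi=f_T$ shows that $\|f_T\|_{\cH_T}$ and $T^{1-q/2}\cE(f_T)$ are bounded. Let $h_{T,m}$ correspond to $f_T$ in (\ref{eq:poin}). For leading $m$, the functions $h_{T,m}(\sqrt T\,\cdot)$ are bounded in $H^1(S_m)$, and they differ from $(\iota_T^*f_T)_m$ by $o(1)$ in $L^2$. Along a subsequence they converge weakly in $H^1$ to some $f_m$.

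\emph{The traces agree.} Let $m$ and $l$ be neighbours, and put $L=S_m\cap S_l$. Consider the points $x=\one a+\tilde x$, where $a\in L$ and $\tilde x$ lies in the unit ball of $(\one L)^\perp$. On this set $g_m$ and $g_l$ are bounded below, and $w_m(x)=a+w_m(\tilde x)$, and likewise for $l$. By (\ref{eq:poin}),
\[
\iint|h_{T,m}(a+w_m(\tilde x))-h_{T,l}(a+w_l(\tilde x))|^2\,da\,d\tilde x\le K\cE(f_T).
\]
For $h\in H^1(S_m)$, integrating $\nabla h$ along two segments transversal to $L$ gives $\int_L|h(a+w)-h(a)|^2da\le K|w|\|\nabla h\|^2$. Hence $\int_L|h_{T,m}-h_{T,l}|^2\le KT^{q/2-1}$. After rescaling, the squared $L^2(L)$ distance between the traces is $O(T^{-1/2})$. The trace operator is weakly continuous, so $f=(f_m)\in\cD$.

\emph{The limiting equation.} Take $\Psi=\Psi_T$ in (\ref{eq:res}), with $\psi\in C_c^\infty(\R^d)$. By Jensen's inequality and the identity $\alpha_l(x)\pi_m(dx)=\alpha_m(x)\pi_l(dx)$,
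\[
\|\Psi_T-\psi_{T,m}\|_m^2\le2\sum_{l=1}^M\int(1-\alpha_l(x))(\psi_{T,l}-\psi_T)^2\,d\pi_l .
\]
Multiplied by $T^{1-q/2}$, the $l$th integral equals
\[
\alpha_lT^{(q_l-q)/2}\int\gamma_l(dz)\int_{S_l}\big(1-\alpha_l(\sqrt T\xi,z)\big)\,T\big\{\psi(\xi)-\psi(\xi+e_l(z)/\sqrt T)\big\}^2d\xi .
\]
The inner integral is at most $K|e_l(z)|^2$, and for leading $l$ it tends to zero by (\ref{eq:pure}). Thus $T^{1-q/2}\|\Psi_T-\psi_{T,m}\|_m^2\to0$ for every $m$. By the second inequality in (\ref{eq:jen}), we may replace $\Psi_T$ by $\psi_{T,m}$ in the $m$th term of (\ref{eq:res}).

If $q_m<q$, that term is $O(T^{(q_m-q)/4})$ by (\ref{eq:sector}). Now let $m$ be leading, and let $u$ have the stationary law of its error. The error has conditional mean zero, so Taylor's formula gives
\[
T^{1-q/2}\|\psi_{T,m}-P_m\psi_{T,m}\|_m^2\le K\,\E\min(|u|^2,|u|^4/T)\to0.
\]
By (\ref{eq:poin}), we may therefore replace $f_T$ by $h_{T,m}\circ w_m$. The term becomes
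\[
\alpha_m\int_{S_m}h_{T,m}(\sqrt T\xi)\,T\,\E\big[\psi(\xi)-\psi(\xi+C_mu/\sqrt T)\big]d\xi\ \to\ -\frac{\alpha_m}2\int_{S_m}f_m\tr(\Xi_m\nabla^2\psi).
\]
Hence $\langle f,\psi\rangle_{\cH}+\cQ(f,\psi)=\langle b,\psi\rangle_{\cH}$. By Step 1, $f=\cR b$, which proves (\ref{eq:weak}).

\emph{Strong convergence.} Fix $\varphi\in\cH$ and put $b_T=\cR_T\iota_T\varphi-\iota_T\cR\varphi$. Along any subsequence on which $\iota_T^*b_T\rightharpoonup b$, (\ref{eq:weak}) and the symmetry of $\cR$ give
\[
\|b_T\|_{\cH_T}^2=\langle\varphi,\iota_T^*\cR_T^*b_T\rangle_{\cH}-\langle\cR\varphi,\iota_T^*b_T\rangle_{\cH}\to0.
\]
Strong convergence of resolvents implies that of the contraction semigroups \citep[Theorem~1.6.1]{EK}. Therefore
\begin{equation}\label{eq:semi}
\|e^{s\cL_T}\iota_T\varphi-\iota_T\cT_s\varphi\|_{\cH_T}\to0\qquad(s\ge0,\ \varphi\in\cH).
\end{equation}

\medskip\noindent
\textbf{Step 3: Limit points.} Let $W_m^T(s)=T^{-1/2}\sum_{t\le Ts}s_{m,t}u_t$. By Lemma~\ref{lem:tight}(ii), we may replace $u_t$ here by $u_t1\{|u_t|\le\sqrt T\}$, which is a martingale difference by conditional symmetry. The increments of the predictable brackets are at most $K(1+\zeta_t^2)/T$. By Lemma~\ref{lem:tight}(ii) and H\"older's inequality, the brackets are tight with continuous limits. Hence $W^T$ is tight \citep[VI.4.13]{JS}, and its jumps vanish.

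Take a subsequence along which $(X^T,W^T)\Rightarrow(X,W)$, and let $\cG_s$ be the filtration of the limit. Since the jumps are bounded, $W$ is a continuous local $\cG$-martingale, and quadratic variations and the integrals $\int X^T_-\,dW^T$ converge jointly with it \citep[IX.1.17, VI.6.29, and VI.6.22]{JS}. The limit is unchanged if $\lfloor Ts\rfloor$ is replaced by $N_{Ts}$.

Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:dom}
\E|b(x_{N_{Ts}})|\le Ks^{-q/4}\|b\|_{\cH_T}.
\end{equation}
Taking $b=\psi_T$ shows that $X(s)$ has a $\sigma$-density $v_s$ with $\|v_s\|_{\cH}\le Ks^{-q/4}$. For $\psi,\varphi\in C_c(\R^d)$, (\ref{eq:semi}) gives
\[
\limsup_T\|e^{s'\cL_T}\psi_T-\varphi_T\|_{\cH_T}\le\|\cT_{s'}\psi-\varphi\|_{\cH}.
\]
Let $Y$ be a bounded continuous function of $(X,W)$ up to time $s>0$. The Markov property of the chain and (\ref{eq:dom}) yield
\[
\big|\E[Y\psi(X(s+s'))]-\E[Y\varphi(X(s))]\big|\le K\|\cT_{s'}\psi-\varphi\|_{\cH}.
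\]
Letting $\varphi\to\cT_{s'}\psi$ shows that, at positive times, $X$ is $\cG$-Markov with semigroup $\cT$.

Call a continuous process started at zero an \emph{entrance process} if it is Markov with semigroup $\cT$ at positive times, and the laws of $X(s)/\sqrt s$, $s>0$, are tight and have densities that are bounded in $\cH$. By the above and Lemma~\ref{lem:tight}(i), every limit point is an entrance process.

\medskip\noindent
\textbf{Step 4: Parts (ii) and (iii).} The form $\cQ$ is a direct sum over the classes. So an entrance process stays in one class, and the event that it stays in $\cC$ belongs to its germ $\sigma$-field at time zero. Conditioning on a germ event of positive probability gives another entrance process. It remains to show that each class carries exactly one.

On a class, $\cT$ is irreducible. Indeed, if $L^2(A)$ is invariant, then $1_Af\in\cD$ for all $f\in\cD$. Thus $1_A$ is locally in $H^1$ and hence constant on each $S_m$, and the constants agree for neighbours. An irreducible symmetric positive semigroup maps nonzero nonnegative functions to almost everywhere positive ones \citep[Section~2.2]{Ouh}.

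Let $v_s$ and $\tilde v_s$ be the densities of two entrance processes on the class. The function $\delta(s)=\|v_s-\tilde v_s\|_{L^1(\sigma)}$ is nonincreasing. Suppose that $\delta(0+)>0$. Let $a_s^+$ and $a_s^-$ be the positive and negative parts of $s^{q/2}(v_s-\tilde v_s)(\sqrt s\,\cdot)$. By the Brownian scaling of $\cQ$,
\[
\delta(2s)\le\delta(s)-2\int\min(\cT_1a_s^+,\cT_1a_s^-)\,d\sigma ,
\]
so the integral tends to zero as $s\downarrow0$. The $a_s^\pm$ are tight and bounded in $\cH$. Along a sequence, they therefore converge weakly to functions $a^\pm\ge0$ of mass $\delta(0+)/2$. Since $\cT_1$ maps $\cH$ boundedly into $\cD$, Rellich's theorem gives $\cT_1a_s^\pm\to\cT_1a^\pm$ in $L^2_{\mathrm{loc}}$. Then $\min(\cT_1a^+,\cT_1a^-)=0$, which contradicts positivity. Hence $\delta=0$, and the two processes have the same law.

Existence follows from Steps 1--3 applied to the model that contains only the regimes in $\cC$. Brownian rescaling maps entrance processes to entrance processes, so the unique one is self-similar. Conversely, any process as in (ii) is an entrance process. This proves (ii) and (iii).

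\medskip\noindent
\textbf{Step 5: Parts (iv) and (i).} Use a Skorokhod representation in which $(X^T,W^T)\to(X,W)$ and $T^{-1/2}\max_{t\le T}\zeta_t\to0$ almost surely. Let $O$ be the set of $s\in(0,1)$ at which $X(s)$ lies in exactly one of $S_1,\dots,S_M$. This set is open, and it has full measure because $X(s)$ has a $\sigma$-density. On a compact interval in $O$, the process $X$ stays in one space $S_m$, away from the others. By (\ref{eq:near}), for large $T$ only regime $m$ is used there. Thus
\begin{equation}\label{eq:ind}
s_{m,\lceil Ts\rceil}\to1\{X(s)\in S_m\}\quad\text{for almost every }s\in(0,1),
\end{equation}
and the shares converge to the $\tau_m$.

For $X=X^{\cC}$, it is clear that $\tau_m=0$ if $m\notin\cC$. Let $m\in\cC$. The probability that $X$ spends positive time in $S_m$ before time $\varepsilon$ is positive, and by self-similarity it does not depend on $\varepsilon$. As $\varepsilon\downarrow0$, these events decrease to a germ event. By Step 4, conditioning on it does not change the law of $X$, so it has probability one. This proves (iv).

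Lemma~\ref{lem:avg} and (\ref{eq:ind}) give
\begin{equation}\label{eq:br}
\langle W_m\rangle_s=\Omega_m\int_0^s1\{X\in S_m\},\qquad\langle W_m,W_l\rangle=0\quad(m\ne l).
\end{equation}
Integration by parts shows that every $\psi\in C_c^\infty(\R^d)$ lies in the domain of $\cL$, with $\cL\psi=\frac12\tr(\Xi_m\nabla^2\psi)$ on $S_m$. By Step 3, $X$ is therefore a continuous local $\cG$-martingale with an absolutely continuous bracket. The same is then true of $X-\sum_mC_mW_m$. By (\ref{eq:coord}), this difference is constant on each compact interval in $O$. Its bracket thus vanishes, and
\begin{equation}\label{eq:XW}
X=\sum_{m=1}^MC_mW_m .
\end{equation}
This holds for every limit point, which proves (i). $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:est}}
\textbf{Step 1: Nondegeneracy.} Nash's inequality on each $S_m$ shows that $\cT_s$ maps $L^1$ boundedly into $L^\infty$ \citep[Chapter~6]{Ouh}, so it has a kernel. Hence the values of $X$ at $q+1$ distinct positive times have a joint density. If they all lie in $S_m$, they are almost surely affinely independent. By Fubini's theorem, almost surely the occupation measure of $X$ gives zero mass to every proper affine subspace of $S_m$. As $\tau_m>0$, the matrix $\Gamma_m$ is positive definite.

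\medskip\noindent
\textbf{Step 2: Part (i).} Let $J_m$ and $\tilde J_m$ be the orthogonal projections onto $S_m$ and $\tilde S_m$. By (\ref{eq:near}) and Lemma~\ref{lem:tight}, the criterion is $O_p(T)$ at the grid points nearest to the true spaces, and hence at its minimum. Using (\ref{eq:near}) again,
\[
\sum_ts_{m,t}\min_l|(I-\tilde J_l)J_my_{t-1}|^2=O_p(T).
\]
The left side is at least $T^2\Lambda_T\min_l\|(I-\tilde J_l)J_m\|^2$. Here $\Lambda_T$ is the infimum of $T^{-2}\sum_ts_{m,t}\min_l|L_ly_{t-1}|^2$ over matrices $L_1,\dots,L_{M_0}$ of norm one with $L_l=L_lJ_m$. By (\ref{eq:ind}),
\[
\Lambda_T\Rightarrow\inf\int_0^1\min_l|L_lX|^21\{X\in S_m\}\,ds,
\]
which is positive by compactness and Step 1. For spaces of equal dimension, $\|(I-\tilde J_l)J_m\|=\|\tilde J_l-J_m\|$. So each $S_m$ is within $O_p(T^{-1/2})$ of some $\tilde S_l$. As the $S_m$ are distinct, this defines a relabelling with probability tending to one.

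If $m_t\ne m$, then $S_{m_t}\subset S_l$ for a leading $l\ne m$. In that case $\dist(y_{t-1},\tilde S_l)=O_p(T^{1/\kappa})$, uniformly in $t$. So, with probability tending to one,
\begin{equation}\label{eq:class}
m_t=m\quad\text{whenever}\quad\dist(y_{t-1},\tilde S_l)>c_T/2\ \text{ for all }l\ne m.
\end{equation}
Also, (\ref{eq:ind}) holds with $I_{m,t}$ in place of $s_{m,t}$, because $c_T=o(\sqrt T)$. This proves (i).

For each $K$, the number of grid points within $KT^{-1/2}$ of $S_m$ is bounded in $T$. In bounding the remainders below, we may therefore treat the $\tilde S_l$ as nonrandom, so that $I_{m,t}$ is a function of $y_{t-1}$. By (\ref{eq:class}), we may also replace $I_{m,t}$ by $I_{m,t}s_{m,t}$.

\medskip\noindent
\textbf{Step 3: The regression.} Fix $m\le M_0$, and put $z_t=z_m(x_t)$ and $\varphi_t=(1,y_t^{(2)}/\sqrt T)$. Let $\sum'$ denote a sum over the observations assigned to $m$. For these observations $\Delta y_t=H_mz_{t-1}+u_t$. The regressors are a nonsingular linear transformation of $(\varphi_{t-1},z_{t-1})$, and after this transformation the fitted coefficient of $y^{(2)}_{t-1}$ is $\hat\Pi_m^{(2)}-\hat a_mB_m$.

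By Lemmas~\ref{lem:tight}(ii) and~\ref{lem:avg}, $T^{-1}\sum'z_{t-1}z_{t-1}'\Rightarrow\tau_m\Sigma_m$ and $T^{-1}\sum'u_tu_t'\Rightarrow\tau_m\Omega_m$. Let $\kappa_0=\min(\kappa,4)$. Lenglart's inequality gives
\begin{equation}\label{eq:mart}
\sum\nolimits'\varphi_{t-1}u_t'=\sum_ts_{m,t}\varphi_{t-1}u_t'+o_p(\sqrt T),\qquad\sum\nolimits'z_{t-1}u_t'=O_p(T^{2/\kappa_0}).
\end{equation}
Indeed, the predictable bracket of the first remainder is $o_p(T)$ by part (i) and H\"older's inequality. That of the second sum is at most $K\sum_t(1+\zeta_t^4)=O_p(T^{4/\kappa_0})$.

Next we show that, for every $\vartheta<1$,
\begin{equation}\label{eq:cross}
\sum\nolimits'\varphi_{t-1}z_{t-1}'=O_p(T^{1-\vartheta/2}).
\end{equation}
Substitute $(I-F_m)z_{t-1}=G_mu_t-\Delta z_t$. The terms with $u_t$ contribute $O_p(\sqrt T)$. Sum the terms with $\Delta z_t$ by parts over each maximal run of assigned observations. The interior terms contribute at most $\sum'|\Delta\varphi_t||z_t|=O_p(\sqrt T)$, and the terms at the two ends of the sample are $o_p(\sqrt T)$.

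Every other boundary term is $\pm\varphi_tz_t'$ for a step $t$ at which $\dist(y,\tilde S_l)$ crosses $c_T$ for some $l\ne m$. By (\ref{eq:near}) and (\ref{eq:class}), that step uses regime $m$, so $|z_t|\le K\zeta_t$. Outside an event of small probability, it also satisfies $|\dist(w_m(x_{t-1}),S_l)-c_T|\le K_0(1+\zeta_t)$ for a large constant $K_0$. Lemma~\ref{lem:tight}(iii) now gives (\ref{eq:cross}).

Choose $\vartheta>4/\kappa_0-1$. By (\ref{eq:mart}), (\ref{eq:cross}), and the partitioned regression formula, $\hat a_m$ and $\hat\Omega_m$ are consistent, and the regressors $z_{t-1}$ do not affect the limit of the coefficient of $\varphi_{t-1}$. Hence $\hat\Gamma_m\Rightarrow\Gamma_m$, and along any subsequence on which $(X^T,W^T)$ converges,
\begin{equation}\label{eq:lim}
T(\hat B_m-B_m)\Rightarrow\Upsilon_m^{-1}\Big(\int_0^1dU_m\,\tilde X_m'\Big)\Gamma_m^{-1},\qquad U_m=a_m'\Omega_m^{-1}W_m .
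\end{equation}

\medskip\noindent
\textbf{Step 4: Conditional normality.} We use the fact that a continuous martingale with an $X$-measurable bracket is Gaussian given $X$ if it is orthogonal to the martingales of $X$ \citep[cf.][Section~IX.7]{JS}, and we verify it directly. Since $C_ma_m=0$, (\ref{eq:br}) and (\ref{eq:XW}) give $\langle U_m,X\rangle=0$. For deterministic step functions $\theta_m$, put
\[
V=\sum_{m\le M_0}\int\theta_m'\,dU_m,\qquad Z=\exp(iV+\langle V\rangle/2).
\]
Then $Z$ is a bounded martingale on $[0,1]$ that is orthogonal to $X$.

Fix $0<s_0<s\le1$. Let $Y$ be bounded and $\cG_{s_0}$-measurable, and let it vanish when $v_{s_0}(X(s_0))$ exceeds some constant. For $f$ in the domain of $\cL$, put
\[
M^f=f(X(s))-f(X(s_0))-\int_{s_0}^s\cL f(X).
\]
If $X(s_0)$ is given the measure $\sigma$, the spectral theorem shows that $M^f$ has second moment $2(s-s_0)\cQ(f,f)$. Thus $\E|YM^f|^2\le K\cQ(f,f)$. For smooth $f$, It\^o's formula gives $M^f=\int_{s_0}^s\nabla f(X)'dX$, and so $\E[YZ(s)M^f]=0$. Smooth functions are dense in $\cD$, so this holds for all $f$ in the domain of $\cL$.

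Define $k_s$ in the complexification of $\cH$ by $\int k_sf\,d\sigma=\E[YZ(s)f(X(s))]$. We have shown that $k_s$ is a weak solution of $\partial_sk_s=\cL k_s$. Applying the spectral projections of $\cL$ onto bounded intervals gives $k_s=\cT_{s-s_0}k_{s_0}$. That is,
\[
\E[Z(s)f(X(s))\mid\cG_{s_0}]=Z(s_0)\,\cT_{s-s_0}f(X(s_0)).
\]
Iterate this over finitely many times and let $s_0\downarrow0$. Since $Z(0)=1$, we obtain $\E[Z(1)\mid X]=1$.

The bracket $\langle V\rangle$ is a function of $X$. Hence, given $X$, the $U_m$ are independent centred Gaussian processes with independent increments and covariance matrices $\Upsilon_m\int_0^s1\{X\in S_m\}$. Approximating the integrals in (\ref{eq:lim}) by Riemann sums shows that, given $X$, the vectorized limits are independent and normal with covariance matrices $(\Gamma_m\otimes\Upsilon_m)^{-1}$. This law does not depend on the subsequence, which proves (ii). $\blacksquare$

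\end{document}
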